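\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\Mn}[1]{\|#1\|_{(M)}}

\begin{document}

\title{Intercepts in High-Dimensional Composite Quantile Regression:\\ Optimal Rates and the Price of Fast Algorithms}
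\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite quantile regression returns a slope vector and $q$ intercepts, which estimate quantiles of the error. For its convolution-smoothed version, Moon and Zhou [{\it Electron. J. Stat.} {\bf 17} (2023)] bounded the root mean squared error of the intercepts by the slope rate $\delta^{1/2}$ plus a smoothing bias. Here $\delta=s\log(np)/n$, and the error density is assumed Lipschitz. We ask what this smoothness is needed for, and show that with many quantile levels its role is purely computational. Once $q\geq n^{1/4}$, the minimax rate in sparse high-dimensional models is $n^{-1/2}+\delta$, whether the density is Lipschitz, H\"older or merely bounded. The same rate holds in Cram\'er--von Mises distance with no assumption on the error distribution. For polynomial-time estimators and $\gamma$-H\"older densities, $0\leq\gamma\leq1$, the rate is instead $n^{-1/2}+\delta^{(1+\gamma)/2}$. Smoothed composite quantile regression attains it after its intercepts are refitted, and an improvement by any power of $n$ would yield an efficient quantum algorithm for worst-case lattice problems. The two rates agree at all sparsity levels only in the Lipschitz case. We also determine how the minimax rate depends on $q$.
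\end{abstract}

\section{Introduction}

Let a response $y\in\RR$ and centered covariates $\bx\in\RR^p$ be related by $y=\bx\T\bbeta^*+\varepsilon$, where $\bbeta^*$ has at most $s$ nonzero entries and the error $\varepsilon$ is independent of $\bx$, with unknown distribution function $F$. All conditional quantiles of $y$ then share the slope $\bbeta^*$ and differ only in their intercepts $\alpha_k^*=F^{-1}(\tau_k)$. Composite quantile regression (CQR), due to \cite{ZY2008}, fits the common slope jointly with the intercepts at levels $\tau_1<\dots<\tau_q$. \cite{GZ2020} extended it to sparse models. \cite{MZ2023} made it fast by convolving the check loss with a kernel, and showed that the resulting smoothed CQR (SCQR) estimates the slope at the rate $\delta^{1/2}$, where
$$
\delta=s\log(np)/n .
$$

A central observation of \cite{MZ2023} is that smoothing biases only the intercepts. Yet the intercepts are what turns a fitted slope into conditional quantiles and prediction intervals. For a Lipschitz error density and bandwidth $h$, their bound on $q^{-1/2}\|\hat\balpha-\balpha^*\|_2$ is of order $\delta^{1/2}+h^2$, with a logarithmic improvement when the signals are strong. There is a simple reason to expect smoothness to matter here. A slope error of size $r$ adds to each new residual an independent centered variable with standard deviation $r$, so it acts like a second kernel with bandwidth $r$. For a $\gamma$-H\"older density the quantiles move by up to $r^{1+\gamma}$, which suggests the rate $n^{-1/2}+\delta^{(1+\gamma)/2}$. Is this dependence on smoothness a limitation of the data or of the algorithms?

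We show that it is a limitation of the algorithms. For $q\geq n^{1/4}$ the rates are as follows. With the customary $q=19$, this covers sample sizes up to $130{,}000$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Error density & All estimators & Polynomial-time estimators\\
\midrule
bounded & $n^{-1/2}+\delta$ & $\delta^{1/2}$\\
$\gamma$-H\"older & $n^{-1/2}+\delta$ & $n^{-1/2}+\delta^{(1+\gamma)/2}$\\
Lipschitz & $n^{-1/2}+\delta$ & $n^{-1/2}+\delta$\\
\bottomrule
\end{tabular}
\end{center}
The rates for all estimators are sharp up to constants when $p\geq\max(n,s^3)$. The polynomial-time rates are sharp up to a factor $n^{\epsilon}$, for any $\epsilon>0$, under a standard worst-case hardness assumption for lattice problems. Both lower bounds hold for standard Gaussian covariates, and the computational one holds even if the support of $\bbeta^*$ is known. In terms of exponents, root-$n$ estimation is possible up to $s=n^{1/2}$ with no smoothness, but is feasible in polynomial time only up to $s=n^{\gamma/(1+\gamma)}$.

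The reason for the first column is that a rough error distribution carries extra information about the slope. If a slope error blurs $F$ appreciably, then the residuals depend on the covariates in a way that can be detected. We choose the slope that makes this dependence smallest. The blurring at all $q$ levels is then charged to a single Hellinger budget, which is why the average error falls as $q$ grows. The reason for the second column is that the extra information is hard to use. If $F$ has a small periodic ripple, detecting it amounts to solving the continuous learning with errors (CLWE) problem of \cite{BRST2021}.

Besides \cite{GZ2020} and \cite{MZ2023}, the closest statistical work concerns residual empirical processes with many parameters. For smooth error densities, \cite{P1986} and \cite{M1996} identified a bias of order $p/n$; see also \cite{CL2001}, and \cite{EP2018} for the consequences for the bootstrap. These papers analyze the residuals of least squares and $M$-estimators. We obtain the same order, up to a logarithm and in an integrated distance, for every error distribution. Our estimator follows the principle of minimum distance from independence \citep{M1983,BW2002}. It compares square roots of cell counts, as \cite{CV2025} do for adaptive location estimation. The minimax lower bound uses the second moment method for sparse regression \citep{ITV2010}.

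On the computational side, \cite{DGKPX2026} and \cite{CS2026} give evidence of barriers to estimating the \emph{slope} under contaminated or heterogeneous errors. In our setting the slope is easy to estimate at its minimax rate. Reductions from CLWE are known for other problems, including Gaussian mixtures \citep{BRST2021,GVV2022} and periodic neurons \citep{SZB2021}. The task specific to our problem is to produce a linear model whose errors are i.i.d., independent of the design, and of prescribed smoothness. For this we combine a periodic displacement of the errors with a decomposition of Gaussian noise that is familiar in lattice cryptography \citep{BD2020}.

Section~\ref{sec:2} sets up the problem and defines the estimator. Section~\ref{sec:3} analyzes its bias and establishes the minimax rate for every $q$. Section~\ref{sec:4} treats polynomial-time algorithms. The appendix contains the proofs.

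\section{Estimation of quantile intercepts}\label{sec:2}

\subsection{Preliminaries}

The data are $n\geq3$ independent copies $(\bx_i,y_i)$ of $(\bx,y)$, where
\begin{equation}
y=\bx\T\bbeta^*+\varepsilon,\qquad \varepsilon\sim F\text{ is independent of }\bx,\qquad \EE\bx=\mathbf 0 .
\end{equation}
The vector $\bbeta^*$ is $s$-sparse, meaning that it has at most $s\geq1$ nonzero entries. The matrix $\Sigma=\EE(\bx\bx\T)$ is finite, and $\|\bu\|_\Sigma=(\bu\T\Sigma\bu)^{1/2}$. For $q\geq2$ we use the levels
$$
\tau_k=0.05+0.9\,\frac{k-1}{q-1},\qquad k=1,\dots,q .
$$
For $q=19$ these are the usual levels $k/20$. Keeping their range fixed allows the density to be bounded below at the quantiles uniformly in $q$. The target is $\balpha^*=(F^{-1}(\tau_k))_{k\leq q}$, and the loss is that of \cite{MZ2023},
$$
L(\hat\balpha,\balpha^*)=q^{-1/2}\|\hat\balpha-\balpha^*\|_2 .
$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $[\psi]_\gamma=\sup_{u\neq v}|\psi(u)-\psi(v)|/|u-v|^\gamma$. The positive constants $c$ and $C$, and those implicit in $\lesssim$, may change from line to line. They depend only on the constants in the conditions being assumed, and never on $(n,s,p,q)$.

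\subsection{A minimum distance estimator}

Let $M=\lceil n^{1/4}\rceil$. A \emph{comb} is a tuple $(A_1,\dots,A_M)$ of subsets of $\RR^p\times\RR$ of the form
$$
A_j=\{(\bx,e):\ \bx\T\bu\in B,\ e+\bx\T\bv\in I_j\},
$$
where $\bu$ and $\bv$ are $2s$-sparse, $B$ is an interval, and $I_1,\dots,I_M$ are disjoint intervals. Intervals may be empty or unbounded. For probability measures $P$ and $Q$, define the pseudometric
\begin{equation}
H(P,Q)=\sup_{\text{combs}}\bigg[\sum_{j=1}^M\Big\{\sqrt{P(A_j)}-\sqrt{Q(A_j)}\Big\}^2\bigg]^{1/2}.
\end{equation}

For $\bb\in\RR^p$, let $P_{\bb}$ be the law of $(\bx,y-\bx\T\bb)$ and let $Q_{\bb}$ be the product of its two marginals. Then $P_{\bbeta^*}=Q_{\bbeta^*}$. With $N=\lfloor n/3\rfloor$, let $\hat P_{\bb}$ and $\hat Q_{\bb}$ be the empirical measures of
$$
\{(\bx_i,\,y_i-\bx_i\T\bb)\}_{i\leq N}\quad\text{and}\quad\{(\bx_{N+i},\,y_i-\bx_i\T\bb)\}_{i\leq N},
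$$
respectively. The estimator is computed in two steps.
\begin{itemize}
\item[1)] Choose an $s$-sparse $\wt\bbeta$ that minimizes $H(\hat P_{\bb},\hat Q_{\bb})$.
\item[2)] Let $\wt F$ be the empirical distribution function of $\{y_i-\bx_i\T\wt\bbeta\}_{i>2N}$, and set $\wt\alpha_k=\wt F^{-1}(\tau_k)$.
\end{itemize}
The criterion is semialgebraic and takes finitely many values, so a measurable minimizer exists. The procedure needs the sparsity bound $s$, but no bandwidth and no knowledge of $F$ or $\Sigma$. Its first step is an exhaustive search, and we use it to show what the data allow.

\section{Statistical analysis}\label{sec:3}

\subsection{Bias of the residual distribution}

Fix $\gamma\in[0,1]$, $l_0\geq1$ and $0<\underline f\leq0.01$. The numerical ranges ensure that the class below contains distributions near $N(0,1)$.
\begin{itemize}
\item[(A1)] $F$ has a density $f$ with $[f]_\gamma\leq l_0$, and $f\geq\underline f$ on $[F^{-1}(0.03),F^{-1}(0.97)]$.
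\item[(A2)] There is a constant $a\in(0,1]$ such that, for every $2s$-sparse $\bu$ with $\|\bu\|_\Sigma=1$, the variable $\bx\T\bu$ has a unimodal density that is at least $a$ on $[-2a,2a]$.
\end{itemize}
Let $\cF_\gamma$ be the class of distributions satisfying (A1). For $\gamma=0$, the smoothness requirement says only that $f\leq l_0$. Condition (A2) holds with an absolute constant for every centered log-concave design \citep{LV2007}, and in particular for every centered Gaussian design. It places no restriction on the eigenvalues of $\Sigma$.

For a fixed $\bb$, write $r=\|\bb-\bbeta^*\|_\Sigma$ and let
$$
G(t)=\EE F\{t+\bx\T(\bb-\bbeta^*)\}
$$
be the distribution function of a new residual. The first result records the elementary bias bound and converts errors in distribution functions into errors in quantiles.

\begin{proposition}\label{prop:bias}
Under (A1), $\|G-F\|_\infty\leq l_0r^{1+\gamma}$. If $\hat F$ is a distribution function with $\|\hat F-G\|_\infty\leq u$, and $\max(r,u)\leq c$, then
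$$
|\hat F^{-1}(\tau_k)-\alpha_k^*|\leq 2\underline f^{-1}\{u+|G(\alpha_k^*)-F(\alpha_k^*)|\},\qquad k=1,\dots,q .
$$
\end{proposition}

The next result replaces smoothness of $F$ by approximate independence of the residual and the covariates. It is the main step toward the upper bounds.

\begin{proposition}\label{prop:key}
Assume (A2), and let $F$ be arbitrary. Let $\bb$ be $s$-sparse with $r>0$ and $H(P_{\bb},Q_{\bb})\leq\eta$.
\begin{itemize}
\item[(i)] Every interval of length $r$ has probability at most $C\eta$ under $F$.
\item[(ii)] If a probability measure $\mu$ gives mass at most $\mu_0$ to every interval of length $r$, then
$$
\int(G-F)^2\dd\mu\leq C\eta^3(\mu_0+1/M).
$$
\end{itemize}
\end{proposition}

\subsection{Rates of convergence}

The estimator $\wt\bbeta$ satisfies the hypothesis of Proposition~\ref{prop:key} with a small $\eta$, whatever the laws of $\bx$ and $\varepsilon$.

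\begin{proposition}\label{prop:conc}
There is an absolute constant $C_0$ such that, with probability at least $1-1/n$,
$$
H(P_{\wt\bbeta},Q_{\wt\bbeta})\leq\eta_n:=C_0\big(\delta+n^{-3/4}\log n\big)^{1/2}.
$$
\end{proposition}

Taking $\mu=F$ in Proposition~\ref{prop:key} now gives a bound for all error distributions, including discrete and singular ones and those without moments.

\begin{theorem}\label{thm:cvm}
Assume (A2). For every $F$ and every $z\geq1$, with probability at least $1-1/n-2e^{-z}$,
$$
\bigg\{\int(\wt F-F)^2\dd F\bigg\}^{1/2}\leq C\Big(\sqrt{z/n}+\delta\Big).
$$
\end{theorem}

For the intercepts, define
\begin{equation}\label{rho}
\rho_n=n^{-1/2}+\delta+\min\big\{\delta^{(1+\gamma)/2},\ q^{-1/2}\delta^{3/4}\big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume (A1), (A2) and $\delta\leq c$. For $1\leq z\leq cn$, with probability at least $1-1/n-2e^{-z}$,
$$
L(\wt\balpha,\balpha^*)\leq C\Big(\rho_n+\sqrt{z/n}\Big).
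$$
\end{theorem}

The last term of \eqref{rho} is at most $\delta$ if $q\geq\delta^{-1/2}$. It is at most $\delta^{3/4}n^{-1/8}\leq\delta+n^{-1/2}$ if $q\geq n^{1/4}$. In either case $\rho_n\asymp n^{-1/2}+\delta$, and the rate does not involve $\gamma$.

\subsection{Minimax lower bound}

The rate $\rho_n$ is optimal for every smoothness and every number of levels.

\begin{theorem}\label{thm:lower}
Let $\bx\sim N(\mathbf 0,\mathrm I_p)$, $p\geq\max(n,s^3)$ and $\delta\leq c$. For every estimator $\hat\balpha$ there are an $s$-sparse $\bbeta^*$ and an $F\in\cF_\gamma$ such that
$$
\PP\{L(\hat\balpha,\balpha^*)\geq c\rho_n\}\geq3/8 .
$$
The same holds for the loss in Theorem~\ref{thm:cvm}, with $n^{-1/2}+\delta$ in place of $\rho_n$.
\end{theorem}

\section{Algorithms}\label{sec:4}

As is customary for problems with continuous inputs, we count operations on real numbers and disregard rounding errors.

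\subsection{Smoothed CQR with refitted intercepts}

Add independent $N(0,1)$ variables to the first $\lfloor n/2\rfloor$ responses. On this half of the sample, compute the $L_1$-penalized SCQR slope $\hat\bbeta$ of \cite{MZ2023}, using the Gaussian kernel and the $19$ levels $k/20$. Let $\check\alpha_k$ be the empirical $\tau_k$-quantile of the residuals $y_i-\bx_i\T\hat\bbeta$ on the other half. The cost is one smooth convex program and one sort. The added noise makes the error density Lipschitz, so that the existing theory for the slope applies. That theory uses the following condition.
\begin{itemize}
\item[(A3)] The eigenvalues of $\Sigma$ are bounded above and away from zero, and $\Sigma^{-1/2}\bx$ is sub-Gaussian with a bounded parameter.
\end{itemize}

\begin{theorem}\label{thm:fast}
Assume (A1), (A3) and $\delta\leq c$. Let the bandwidth be a sufficiently small constant, and let the penalty level be a sufficiently large constant multiple of $\{\log(2p)/n\}^{1/2}$. For $1\leq z\leq cn$, with probability at least $1-19/p-2e^{-z}$,
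$$
L(\check\balpha,\balpha^*)\leq C\Big(\sqrt{z/n}+\delta^{(1+\gamma)/2}\Big).
$$
\end{theorem}

For $\gamma=1$ this is the minimax rate. For $\gamma<1$ it can be much slower, and we show next that other fast methods do no better.

\subsection{A computational lower bound}

The problem $\mathrm{CLWE}(m)$ is as follows. A vector $\bw$ is drawn uniformly from the unit sphere of $\RR^m$ and is hidden. We observe pairs $(\bm g_i,\zeta_i)$, where
$$
\bm g_i\sim N(\mathbf 0,\mathrm I_m),\qquad \zeta_i=\sqrt{8\pi m}\;\bm g_i\T\bw+\nu_i \pmod{2\pi},
$$
and $\bw$, the $\bm g_i$ and the $\nu_i$ are independent. The task is to test
$$
\mathcal H_0:\ \nu_i\sim\mathrm{Unif}[0,2\pi)\qquad\text{against}\qquad\mathcal H_1:\ \nu_i\sim N(0,\pi/2).
$$
The advantage of a test is the difference between its two rejection probabilities. In the normalization of \cite{BRST2021}, this is CLWE with frequency $2\sqrt m$ and noise width $1/2$. They prove that a polynomial-time test with non-negligible advantage yields a polynomial-time quantum algorithm that approximates the shortest independent vectors problem (SIVP), on every $m$-dimensional lattice, within a factor $\wt O(m)$. The following assumption therefore rules out such a test.
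\begin{itemize}
\item[(A4)] No polynomial-time quantum algorithm approximates SIVP within a polynomial factor in the worst case.
\end{itemize}

The reduction itself is unconditional.

\begin{theorem}\label{thm:red}
There is an absolute constant $c>0$ with the following property. Let $n\geq11$, $1\leq m\leq s\leq\min(n,p)$ and $\bx\sim N(\mathbf 0,\mathrm I_p)$. Suppose that an estimator $\hat\balpha$ satisfies
$$
\PP\bigg\{L(\hat\balpha,\balpha^*)\leq c\Big(\frac{s}{nm}\Big)^{(1+\gamma)/2}\bigg\}\geq\frac23
$$
for all $F\in\cF_\gamma$ and all $\bbeta^*$ supported on the first $s$ coordinates. Then there is a test for $\mathrm{CLWE}(m)$ with advantage at least $1/4$ that uses $n$ pairs, one evaluation of $\hat\balpha$, and $\mathrm{poly}(n,p,q)$ further operations.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A4), and let $\bx\sim N(\mathbf 0,\mathrm I_p)$. Fix $\sigma\in(0,1)$ and $\epsilon>0$. Let $s=\lceil n^\sigma\rceil$, $p\geq s$ and $q\geq2$ be polynomially bounded, efficiently computable functions of $n$. No polynomial-time estimator satisfies
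$$
\PP\big\{L(\hat\balpha,\balpha^*)\leq n^{-\epsilon}\delta^{(1+\gamma)/2}\big\}\geq2/3
$$
for all large $n$, all $s$-sparse $\bbeta^*$ and all $F\in\cF_\gamma$.
\end{corollary}

For example, take $p=n^3$, $q=\lceil n^{1/4}\rceil$, $\gamma<1$ and $\gamma/(1+\gamma)<\sigma<1/2$. Then $\wt\balpha$ is root-$n$ consistent uniformly over $\cF_\gamma$, while under (A4) no polynomial-time estimator is. Theorem~\ref{thm:red} gives the estimator the support of $\bbeta^*$, so the obstacle is not variable selection. In particular, the strong oracle property of folded concave penalties cannot remove it.

\appendix
\section{Proof of main results}

\subsection{Proof of Proposition~\ref{prop:bias}}

Let $\xi=\bx\T(\bb-\bbeta^*)$, so that $\EE\xi=0$ and $\EE\xi^2=r^2$. By (A1),
$$
|F(t+\xi)-F(t)-f(t)\xi|\leq l_0|\xi|^{1+\gamma}.
$$
Taking expectations and applying Jensen's inequality gives the first claim.

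Every unit interval contains a point where $f\leq1$, so $f\leq1+l_0$ everywhere. Put $d_0=0.01/(1+l_0)$. Then $f\geq\underline f$ at all points at distance less than $2d_0$ from $\alpha_k^*$. If $r^2\leq d_0^2/2$, Chebyshev's inequality shows that the density $\EE f(t+\xi)$ of $G$ is at least $\underline f/2$ for $|t-\alpha_k^*|\leq d_0$. For small $c$, the claimed bound is less than $d_0$. For every $d\leq d_0$ that exceeds this bound, we then have $\hat F(\alpha_k^*-d)<\tau_k<\hat F(\alpha_k^*+d)$. The second claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:key}}

Rescaling the response, we may assume $r=1$. Let $Z=\bx\T(\bb-\bbeta^*)$, and abbreviate $P=P_{\bb}$ and $Q=Q_{\bb}$. Under $P$ the residual is $e=\varepsilon-Z$. Under $Q$ it has the same law $G$ but is independent of $Z$. The sets $\{Z\in B,\ e+\theta Z\in I_j\}$, $j\leq M$, form a comb for $\theta\in\{0,1\}$.

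\medskip\noindent\emph{Part (i).} Every cell $A$ of a comb satisfies $|P(A)-Q(A)|\leq2\eta$. For $A=\{Z\geq a,\ e\leq t\}$,
$$
P(A)\geq F(t+a)\PP(Z\geq a),\qquad Q(A)=G(t)\PP(Z\geq a),\qquad \PP(Z\geq a)\geq a^2 .
$$
Hence $F(t+a)\leq G(t)+2\eta/a^2$. Using $\{Z\leq-a\}$ instead gives $F(t-a)\geq G(t)-2\eta/a^2$. Thus $F(t+a)-F(t-a)\leq4\eta/a^2$ for all $t$, which implies (i).

\medskip\noindent\emph{Part (ii).} For a bounded function $\psi$ on $\RR$, define
$$
\Mn{\psi}=\sup\bigg\{\Big(\sum_{j=1}^M\psi(t_j)^2\Big)^{1/2}:\ |t_i-t_j|\geq1\text{ for }i\neq j\bigg\}.
$$
This norm is translation invariant and satisfies Minkowski's integral inequality. Consider the suprema of $\psi^2$ over the intervals $(j,j+1]$, $j\in\mathbb Z$. Separating even and odd $j$ shows that any $M$ of them sum to at most $2\Mn\psi^2$. In particular, fewer than $M$ of them exceed $2\Mn\psi^2/M$. Treating these intervals and the remaining ones separately, we obtain
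$$
\int\psi^2\dd\mu\leq2(\mu_0+1/M)\Mn\psi^2 .
$$
It therefore suffices to prove that $\Mn{G-F}\lesssim\eta^{3/2}$. We first bound the second differences of $F$, and then apply Taylor's formula.

Write $D_v\psi(t)=\psi(t+v)-\psi(t)$, where throughout $0\leq v\leq a$. For an interval $B$, let
\begin{align*}
U_B(t)&=(P-Q)(Z\in B,\ e\leq t)=\EE\big[\{F(t+Z)-G(t)\}\ind_B(Z)\big],\\
V_B(t)&=(P-Q)(Z\in B,\ e+Z\leq t)=\EE\big[\{F(t)-G(t-Z)\}\ind_B(Z)\big].
\end{align*}
If $t_1,\dots,t_M$ are at least $1$ apart, the intervals $I_j=(t_j,t_j+v]$ are disjoint. Under both $P$ and $Q$, each of $e$ and $e+Z$ is distributed as $\varepsilon$ plus an independent variable. By (i), the corresponding cells satisfy $P(A_j)+Q(A_j)\lesssim\eta$. Consequently,
$$
\sum_j\{P(A_j)-Q(A_j)\}^2\lesssim\eta\sum_j\Big\{\sqrt{P(A_j)}-\sqrt{Q(A_j)}\Big\}^2\leq\eta^3 .
$$
In other words, uniformly in $B$ and $v$,
\begin{equation}\label{UV}
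\Mn{D_vU_B}+\Mn{D_vV_B}\lesssim\eta^{3/2}.
\end{equation}

Next we replace the law of $Z$ by Lebesgue measure. Let $f_Z$ be the density of $Z$. For an interval $J\subseteq[-2a,2a]$ and $z\in J$,
$$
\frac{1}{f_Z(z)}=\frac{1}{a}-\int_0^{1/a}\ind_{B_\lambda}(z)\dd\lambda,\qquad B_\lambda=J\cap\{f_Z\geq1/\lambda\}.
$$
Each $B_\lambda$ is an interval, by unimodality. Thus
$$
\int_J\{F(t+z)-G(t)\}\dd z=a^{-1}U_J(t)-\int_0^{1/a}U_{B_\lambda}(t)\dd\lambda,
$$
and the same identity holds for $V$. Write $\overline\psi(t)=a^{-1}\int_0^a\psi(t+z)\dd z$. Take $J=[w,w+a]$ with $0\leq w\leq a$ for $U$, and $J=[-a,0]$ for $V$. By \eqref{UV}, the functions
$$
U^w(t)=\overline F(t+w)-G(t),\qquad V(t)=F(t)-\overline G(t)
$$
satisfy $\Mn{D_vU^w}+\Mn{D_vV}\lesssim\eta^{3/2}$. Now use, in this order, the identities
$$
D_v^2\overline F=D_vU^v-D_vU^0,\qquad D_v^2G=D_v^2\overline F-D_v^2U^0,\qquad D_v^2F=D_v^2V+\overline{D_v^2G}.
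$$
Since $\Mn{D_v\psi}\leq2\Mn\psi$ and $\Mn{\overline\psi}\leq\Mn\psi$, they give
\begin{equation}\label{second}
\Mn{D_v^2F}\lesssim\eta^{3/2},\qquad0\leq v\leq a .
\end{equation}

Let $W$ have the triangular density on $[-a,a]$, and set $F_a(t)=\EE F(t+W)$. By symmetry of $W$,
$$
F_a(t)-F(t)=\tfrac12\EE\, D_{|W|}^2F(t-|W|).
$$
Moreover, $F_a'$ is absolutely continuous, and $F_a''(t)=a^{-2}D_a^2F(t-a)$ is a version of its derivative. Hence \eqref{second} gives $\Mn{F_a-F}+\Mn{F_a''}\lesssim\eta^{3/2}$. Because $\EE Z=0$, Taylor's formula yields
$$
G(t)-F(t)=\EE(F-F_a)(t+Z)-(F-F_a)(t)+\EE\bigg\{Z^2\int_0^1(1-\lambda)F_a''(t+\lambda Z)\dd\lambda\bigg\}.
$$
Translation invariance and $\EE Z^2=1$ now imply $\Mn{G-F}\lesssim\eta^{3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:conc}}

We use the symmetrization argument of Vapnik and Chervonenkis. The vectors $\bw_i=(\bx_i,y_i,\bx_{N+i})\in\RR^{2p+1}$, $i\leq N$, are i.i.d. Denote their law by $R$ and their empirical measure by $R_N$. Let $\mathcal E$ be the class of tuples $E=(E_1,\dots,E_M)$ with
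$$
E_j=\{\bw:\ \bw\T\bu\in B,\ \bw\T\bv\in I_j\},
$$
where $\bu,\bv$ are $d$-sparse with $d=3s+1$, $B$ is an interval, and the $I_j$ are disjoint intervals. For $s$-sparse $\bb$, the probabilities of a comb under $(\hat P_{\bb},P_{\bb})$ are those of some $E\in\mathcal E$ under $(R_N,R)$. The same is true of $(\hat Q_{\bb},Q_{\bb})$. Let $H_E(R,R')$ be the Euclidean distance between $(\sqrt{R(E_j)})_j$ and $(\sqrt{R'(E_j)})_j$.

An arrangement of $\ell$ hyperplanes in $\RR^d$ has at most $(2\ell+1)^d$ sign patterns. So $d$-sparse linear forms induce at most $\{(2p+1)(4N^2+1)\}^d$ weak orderings of $2N$ points. Given an ordering, an interval can select at most $(2N+1)^2$ subsets. The maximal number $S$ of traces of $\mathcal E$ on $2N$ points therefore satisfies
$$
\log S\lesssim s\log(np)+M\log n .
$$

Let $R_N'$ be the empirical measure of an independent sample $\bw_1',\dots,\bw_N'$. For a fixed $E$ we have $\EE H_E^2(R_N',R)\leq M/N$, because $(\sqrt u-\sqrt v)^2\leq(u-v)^2/v$. Markov's inequality and the triangle inequality give, for $t^2\geq2M/N$,
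\begin{equation}\label{sym}
\PP\Big\{\sup_EH_E(R_N,R)>2t\Big\}\leq2\,\PP\Big\{\sup_EH_E(R_N,R_N')>t\Big\}.
\end{equation}
Condition on both samples, and interchange $\bw_i$ and $\bw_i'$ according to independent random signs $\sigma_i$. Fix a trace, and let $T_j$ be the number of the $2N$ points in $E_j$. Define $\bm a_i\in\RR^M$ by $a_{ij}=T_j^{-1/2}\{\ind_{E_j}(\bw_i)-\ind_{E_j}(\bw_i')\}$, with $a_{ij}=0$ if $T_j=0$. After the interchanges,
$$
NH_E^2(R_N,R_N')\leq\Big\|\sum_i\sigma_i\bm a_i\Big\|_2^2 .
$$
The $E_j$ are disjoint, so $\sum_i(\bm e\T\bm a_i)^2\leq2$ for every unit vector $\bm e$. Apply Hoeffding's inequality on a $1/2$-net of the sphere with at most $5^M$ points, and take a union bound over traces. This bounds \eqref{sym} by $2S\,5^Me^{-Nt^2/16}$.

Choose $t^2=16\log(2nS5^M)/N$. If $C_0$ is large, then with probability at least $1-1/n$ both $H(\hat P_{\bb},P_{\bb})$ and $H(\hat Q_{\bb},Q_{\bb})$ are at most $\eta_n/4$ for all $s$-sparse $\bb$. On this event, since $P_{\bbeta^*}=Q_{\bbeta^*}$,
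$$
H(P_{\wt\bbeta},Q_{\wt\bbeta})\leq\eta_n/2+H(\hat P_{\wt\bbeta},\hat Q_{\wt\bbeta})\leq\eta_n/2+H(\hat P_{\bbeta^*},\hat Q_{\bbeta^*})\leq\eta_n .
$$
This completes the proof. \qed

\subsection{Proof of Theorems~\ref{thm:cvm} and \ref{thm:upper}}

Work on the event of Proposition~\ref{prop:conc}, and let $r$ and $G$ correspond to $\bb=\wt\bbeta$. The last $n-2N\geq n/3$ observations are independent of $\wt\bbeta$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{M1990},
\begin{equation}\label{dkw}
\|\wt F-G\|_\infty\leq\sqrt{3z/(2n)}
\end{equation}
with conditional probability at least $1-2e^{-z}$. If $r=0$, then $G=F$ and both theorems follow from \eqref{dkw} and Proposition~\ref{prop:bias}. Assume $r>0$. The definitions of $\eta_n$ and $M$ give
\begin{equation}\label{eta}
\eta_n^3(\eta_n+1/M)\lesssim\eta_n^4+M^{-4}\lesssim\delta^2+1/n,\qquad \eta_n^3\lesssim\delta^{3/2}+1/n .
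\end{equation}

By part (i) of Proposition~\ref{prop:key}, part (ii) applies to $\mu=F$ with $\mu_0=C\eta_n$. Together with \eqref{dkw} and \eqref{eta}, this proves Theorem~\ref{thm:cvm}.

Now assume (A1). Since $\delta\geq\log(n)/n$, the condition $\delta\leq c$ makes $n$ large and $\eta_n$ small. The density is at least $\underline f$ on an interval of length at least $0.94/(1+l_0)$, so Proposition~\ref{prop:key}(i) gives $r\lesssim\eta_n$. Let $\mu$ be uniform on $\{\alpha_1^*,\dots,\alpha_q^*\}$. Proposition~\ref{prop:bias} yields
$$
L(\wt\balpha,\balpha^*)\lesssim\sqrt{z/n}+\|G-F\|_{L^2(\mu)} .
$$
The levels are equally spaced, so an interval of $F$-probability at most $C\eta_n$ contains at most $1+C'q\eta_n$ of the $\alpha_k^*$. We may thus take $\mu_0=1/q+C'\eta_n$. Proposition~\ref{prop:key}(ii) and \eqref{eta} give
$$
\|G-F\|_{L^2(\mu)}\lesssim n^{-1/2}+\delta+q^{-1/2}\delta^{3/4}.
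$$
For $\gamma\leq1/2$, the right-hand side equals $\rho_n$. For $\gamma>1/2$, Proposition~\ref{prop:bias} also gives $\|G-F\|_\infty\lesssim\eta_n^{1+\gamma}\lesssim\delta^{(1+\gamma)/2}+n^{-1/2}$. The smaller of the two bounds is $O(\rho_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\alpha_k^0=\Phi^{-1}(\tau_k)$, so that $|\alpha_k^0|<1.65$. Both this proof and that of Theorem~\ref{thm:red} use the next lemma, together with the elementary inequality
\begin{equation}\label{interp}
[\psi]_\gamma\leq(2\|\psi\|_\infty)^{1-\gamma}\|\psi'\|_\infty^\gamma .
\end{equation}

\begin{lemma}\label{lem}
Let $F$ have density $f$. Suppose that $\|F-\Phi\|_\infty\leq e_0\leq0.005$, $\|f-\phi\|_\infty\leq e_1\leq0.02$ and $[f-\phi]_\gamma\leq1/2$. Then $F\in\cF_\gamma$ and, uniformly in $k$,
$$
F^{-1}(\tau_k)=\alpha_k^0-\frac{F(\alpha_k^0)-\tau_k}{\phi(\alpha_k^0)}+O\{e_0(e_0+e_1)\}.
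$$
\end{lemma}

\begin{proof}
We have $[\phi]_\gamma\leq0.4$. The quantiles $F^{-1}(0.03)$ and $F^{-1}(0.97)$ lie in $[-2,2]$, where $\phi\geq0.05$. Hence (A1) holds. For $\alpha=F^{-1}(\tau_k)$ we have $|\Phi(\alpha)-\tau_k|\leq e_0$, so $|\alpha-\alpha_k^0|\leq20e_0$. The expansion follows from
$$
\tau_k-F(\alpha_k^0)=\int_{\alpha_k^0}^{\alpha}f=(\alpha-\alpha_k^0)\{\phi(\alpha_k^0)+O(e_0+e_1)\}. \qedhere
$$
\end{proof}

If two data distributions are within $1/4$ in total variation, every test between them errs with probability at least $3/8$ under one of them. It thus suffices to find two such distributions, possibly mixed over $\bbeta^*$, whose targets are well separated. Taking $\bbeta^*=\mathbf 0$ with errors $N(0,1)$ or $N(n^{-1/2}/2,1)$ gives the term $n^{-1/2}$ for both losses. We treat the other terms together.

\medskip\noindent\emph{Construction.} Let $r^2=c_1s\log(p)/n$, which is of order $\delta$. Fix a smooth $\psi:\RR\to[0,1]$ supported on $[-1,1]$ with $\psi(0)=1$. Define
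$$
F_1(t)=\Phi(t)+A\sum_{k=1}^q\psi\Big(\frac{t-\alpha_k^0}{r}\Big),\qquad F_0(t)=\EE F_1(t+rZ),\quad Z\sim N(0,1).
$$
Here $|A|=c_2\min(r^{1+\gamma},\,q^{-1/2}r^{3/2})$ if $qr\leq1$, and $A=0$ otherwise. The absolute constants $c_1,c_2\leq1$ and the sign of $A$ are chosen below. In both cases,
\begin{equation}\label{size}
r^2+|A|\gtrsim\delta+\min\{\delta^{(1+\gamma)/2},\,q^{-1/2}\delta^{3/4}\}.
\end{equation}
Consecutive $\alpha_k^0$ are at least $2.25/q$ apart. So when $A\neq0$ the bumps have disjoint supports, contained in $[-2,2]$. For $i=0,1$, the derivatives $f_i=F_i'$ satisfy
$$
\|F_i-\Phi\|_\infty\lesssim|A|+r^2,\qquad\|f_i-\phi\|_\infty\lesssim r^{1/2},\qquad[f_i-\phi]_\gamma\lesssim c_2+r^2,
$$
where the last bound uses \eqref{interp}. For small $c_2$ and $\delta$, we have $f_1\geq\phi/2$ and $f_0\geq\phi/4$, and Lemma~\ref{lem} applies to both distributions.

\medskip\noindent\emph{Separation.} We have $F_1(\alpha_k^0)-F_0(\alpha_k^0)=d_k+A\theta_k$, where
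$$
d_k=\Phi(\alpha_k^0)-\Phi\Big(\frac{\alpha_k^0}{\sqrt{1+r^2}}\Big),\qquad\theta_k=1-\EE\sum_l\psi\Big(\frac{\alpha_k^0-\alpha_l^0}{r}+Z\Big).
$$
Since $|d_k|\gtrsim r^2|\tau_k-1/2|$, we get $q^{-1}\sum_kd_k^2\gtrsim r^4$. When $A\neq0$, the sum inside $\theta_k$ is at most $1$ and vanishes for $1<|Z|<1.25$, so $\theta_k\geq0.1$. Choose the sign of $A$ so that $A\sum_kd_k\theta_k\geq0$. Then $q^{-1}\sum_k(d_k+A\theta_k)^2\gtrsim r^4+A^2$. The remainder in Lemma~\ref{lem} is $O\{r^{1/2}(r^2+|A|)\}$. Hence the quantile vectors of $F_0$ and $F_1$ are at $L$-distance at least $c(r^2+|A|)$.

\medskip\noindent\emph{Indistinguishability.} Let $P_0$ be the law of $(\bx,y)$ with slope $\mathbf 0$ and errors $F_0$. For $\|\bDelta\|_2=r$, the model with slope $\bDelta$ and errors $F_1$ has likelihood ratio $\Lambda_{\bDelta}=f_1(y-\bx\T\bDelta)/f_0(y)$ with respect to $P_0$. Since $f_0\geq\phi/4$,
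\begin{align*}
\EE_0\Lambda_{\bDelta}^2-1&=\int\frac{\mathrm{Var}\,f_1(y-rZ)}{f_0(y)}\dd y\leq4\int\frac{\EE\{f_1(y-rZ)-\phi(y)\}^2}{\phi(y)}\dd y\\
&\leq8\,\EE\big(e^{r^2Z^2}-1\big)+8\int_{-2}^2(f_1-\phi)^2(u)\,\EE\frac1{\phi(u+rZ)}\dd u\\
&\leq C(r^2+qA^2/r)\leq C_1r^2,
\end{align*}
with $C_1$ absolute. For each $y$, the function $z\mapsto f_1(y-rz)/f_0(y)$ has Gaussian mean one. Expanding it in Hermite polynomials gives
$$
\EE_0\Lambda_{\bDelta}\Lambda_{\bDelta'}=1+\sum_{j\geq1}\lambda_j\varrho^j,\qquad\varrho=\bDelta\T\bDelta'/r^2,
$$
where $\lambda_j\geq0$ and $\sum_j\lambda_j\leq C_1r^2$. For $\varrho\geq0$ this is at most $\exp(C_1r^2\varrho)$.

Let $\bDelta=rs^{-1/2}\ind_{\mathcal S}$, where $\mathcal S$ is a uniformly random subset of $\{1,\dots,p\}$ of size $s$. Let $\mathcal S'$ be an independent copy, and choose $c_1\leq1/(6C_1)$. The second moment of the likelihood ratio of the $n$-sample mixture is at most
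$$
\EE\,p^{|\mathcal S\cap\mathcal S'|/6}\leq(1+sp^{-5/6})^s\leq\exp(p^{-1/6})\leq5/4 .
$$
Here we compared the hypergeometric with the binomial moment generating function, and used $s^3\leq p$ and the fact that $p\geq n$ is large. The total variation distance from $P_0^n$ is therefore at most $1/4$. With \eqref{size}, this proves the claim for $L$.

For the loss in Theorem~\ref{thm:cvm}, take $A=0$. Then $\int(F_1-F_0)^2\dd\Phi\gtrsim r^4$, and both densities are at least $\phi/4$. The same argument gives the term $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

We use Theorem~3.1 of \cite{MZ2023}, specialized to $19$ levels and the Gaussian kernel. Suppose that (A3) holds, and that the error density is Lipschitz and is bounded above and away from zero at its $19$ quantiles. That theorem states that, for the tuning in Theorem~\ref{thm:fast} and $s\log(2p)/n$ sufficiently small,
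\begin{equation}\label{slope}
\|\hat\bbeta-\bbeta^*\|_\Sigma\lesssim\{s\log(2p)/n\}^{1/2}
\end{equation}
with probability at least $1-19/p$.

The perturbed errors have density $f*\phi$, which is bounded by $0.4$ and is $0.25$-Lipschitz. Let $J=[F^{-1}(0.03),F^{-1}(0.97)]$. Since $0.03+\Phi(-3)<0.05$, the $19$ quantiles of $f*\phi$ lie within distance $3$ of $J$. The length of $J$ is at least $0.94/(1+l_0)$, so at these quantiles $f*\phi\geq0.94\,\underline f\,\phi(4)/(1+l_0)$. Hence \eqref{slope} holds. The theorem now follows from the DKW inequality on the second half of the sample and Proposition~\ref{prop:bias}. \qed

\subsection{Proof of Theorem~\ref{thm:red}}

Set
$$
\kappa=\frac1{200},\qquad r=\kappa\sqrt{s/n},\qquad\omega=\frac{\sqrt{8\pi m}}{r}\geq1,\qquad A=c_3\,\omega^{-1-\gamma},
$$
where $c_3$ is a small absolute constant. Then $A\asymp\{s/(nm)\}^{(1+\gamma)/2}$. We choose $c$ in the theorem so that the accuracy of $\hat\balpha$ is at most $A/20$. Choose $\vartheta\in\{0,\pi/2\}$ such that
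\begin{equation}\label{phase}
q^{-1}\sum_{k=1}^q\cos^2(\omega\alpha_k^0+\vartheta)\geq1/2 .
\end{equation}
This is possible because the averages for the two choices sum to one.

\medskip\noindent\emph{Two error distributions.} Let
$$
T_\nu(t)=t+A\cos(\omega t+\vartheta+\nu).
$$
For $j=0,1$, let $F^{(j)}$ be the law of $T_\nu(Z)$, where $Z\sim N(0,1)$ and $\nu$ is independent of $Z$ and distributed as under $\mathcal H_j$.

For small $c_3$ we have $A\omega\leq1/2$. Then each $T_\nu$ is increasing, and its inverse $S_\nu$ satisfies
$$
|S_\nu(t)-t|\leq A,\qquad|S_\nu'-1|\leq2A\omega,\qquad|S_\nu''|\leq8A\omega^2 .
$$
Since $F^{(j)}(t)=\EE\,\Phi\{S_\nu(t)\}$, the function $F^{(j)}-\Phi$ and its first two derivatives are $O(A)$, $O(A\omega)$ and $O(A\omega^2)$, uniformly on $\RR$. By \eqref{interp}, the density $f^{(j)}$ satisfies $[f^{(j)}-\phi]_\gamma\lesssim A\omega^{1+\gamma}=c_3$. Lemma~\ref{lem} thus applies, and $F^{(j)}\in\cF_\gamma$.

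Moreover, $S_\nu(t)=t-A\cos(\omega t+\vartheta+\nu)+O(A^2\omega)$, and $\EE\sin\nu=0$. Lemma~\ref{lem} gives the quantiles of $F^{(j)}$ as
$$
\alpha_k^{(j)}=\alpha_k^0+A\,(\EE\cos\nu)\cos(\omega\alpha_k^0+\vartheta)+O(A^2\omega).
$$
Here $\EE\cos\nu$ equals $0$ under $\mathcal H_0$ and $e^{-\pi/4}$ under $\mathcal H_1$. The remainder is $O(c_3A)$, so it is at most $A/20$ for small $c_3$. Using \eqref{phase} and $e^{-\pi/4}/\sqrt2>0.32$, we obtain
\begin{equation}\label{gap}
L(\balpha^{(0)},\balpha^0)\leq0.05A,\qquad L(\balpha^{(1)},\balpha^0)\geq0.27A .
\end{equation}

\medskip\noindent\emph{Generating a regression sample.} Take $n$ CLWE pairs. Extend each $\bm g_i$ by $s-m$ independent $N(0,1)$ coordinates, and apply one common Haar-distributed orthogonal matrix. Let $\bX\in\RR^{n\times s}$ have the resulting vectors as rows. Then
$$
\bm\zeta=\omega\bX\bDelta+\bm\nu\pmod{2\pi},
$$
where $\bX$ has i.i.d.\ $N(0,1)$ entries, the unknown $\bDelta$ is uniform on the sphere of radius $r$ in $\RR^s$, and $\bX$, $\bDelta$, $\bm\nu$ are independent. Using fresh randomness, draw
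$$
\bb\sim N(\mathbf 0,\mathrm I_s),\qquad\bv\sim N\Big(\mathbf 0,\frac{1/9-\kappa^2}{n}\mathrm I_s\Big),\qquad\bu\mid\bX\sim N\Big(\mathbf 0,\mathrm I_n-\frac{\bX\bX\T}{9n}\Big).
$$
If $\|\bX\|_{\rm op}>3\sqrt n$, set $\bu=\mathbf 0$ instead. Since $s\leq n$, this happens with probability at most $e^{-n/2}\leq0.005$. Compute, with the cosine applied coordinatewise,
\begin{equation}\label{ydef}
\bm y=\bu+\bX(\bv+\bb)+A\cos\{\omega(\bu+\bX\bv)+\bm\zeta+\vartheta\}.
\end{equation}
This formula uses only known quantities. To analyze it, put $\bm z=\bu+\bX(\bv+\bDelta)$. The argument of the cosine equals $\omega\bm z+\bm\nu+\vartheta$ modulo $2\pi$. Hence
\begin{equation}\label{ymodel}
\bm y=\bX(\bb-\bDelta)+\bm\varepsilon,\qquad\varepsilon_i=T_{\nu_i}(z_i).
\end{equation}

\medskip\noindent\emph{The law of the sample.} By \eqref{ymodel}, $(\bX,\bm y)$ is a function of $(\bX,\bu,\bm\nu)$ and of the pair $(\bv+\bDelta,\bb-\bDelta)$, which is independent of that triple. Let $\chi^2$ be an independent chi-squared variable with $s$ degrees of freedom. Then $\overline{\bDelta}=s^{-1/2}\chi\bDelta$ has law $N(\mathbf 0,\kappa^2\mathrm I_s/n)$, and
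$$
\EE\|\overline{\bDelta}-\bDelta\|_2=\kappa n^{-1/2}\,\EE|\chi-\sqrt s|\leq\kappa(ns)^{-1/2}\,\EE|\chi^2-s|\leq\kappa\sqrt{2/n}.
$$
Given $(\bDelta,\overline{\bDelta})$, the pairs $(\bv+\bDelta,\bb-\bDelta)$ and $(\bv+\overline{\bDelta},\bb)$ are Gaussian with the same covariance. Their total variation distance is at most the Mahalanobis distance between their means. As $1/9-\kappa^2\geq1/16$, the unconditional distance is at most
$$
4\sqrt n\,\EE\|\overline{\bDelta}-\bDelta\|_2+r\leq7\kappa=0.035 .
$$

Replace the first pair by the second. Now $\bv+\overline{\bDelta}\sim N(\mathbf 0,\mathrm I_s/(9n))$. On the event $\|\bX\|_{\rm op}\leq3\sqrt n$, the vector $\bm z$ is therefore $N(\mathbf 0,\mathrm I_n)$ conditionally on $(\bX,\bm\nu,\bb)$. It follows that, under $\mathcal H_j$, the output of \eqref{ydef} is within $0.04$ in total variation of an exact regression sample. In that sample the slope is $\bb$, the errors are i.i.d.\ $F^{(j)}$, and the slope, design and errors are independent.

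\medskip\noindent\emph{The test.} Append $p-s$ independent standard Gaussian columns to $\bX$, evaluate $\hat\balpha$, and reject $\mathcal H_0$ if $L(\hat\balpha,\balpha^0)>0.15A$. For an exact sample, the guarantee for $\hat\balpha$ holds conditionally on $\bb$. By \eqref{gap}, the decision is then correct with probability at least $2/3$ under each hypothesis. For the generated sample, the advantage is therefore at least $2(2/3-0.04)-1>1/4$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Suppose that such an estimator exists. Fix an integer $k>\max(1/\sigma,1/\epsilon)$. Given $m$, take $n=m^k$, so that $m\leq s\leq n$. Since $\log(np)=O(\log n)$ and $(1+\gamma)/2\leq1$,
$$
\frac{n^{-\epsilon}\delta^{(1+\gamma)/2}}{\{s/(nm)\}^{(1+\gamma)/2}}\leq n^{1/k-\epsilon}\log(np)\longrightarrow0 .
$$
For all large $m$, Theorem~\ref{thm:red} then gives a test for $\mathrm{CLWE}(m)$ with advantage at least $1/4$ and running time polynomial in $m$. By the result of \cite{BRST2021} stated in Section~\ref{sec:4}, this contradicts (A4). \qed

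\end{document}
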